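# In-Context Vector Arithmetic Provably Emerges from Symbolic Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models answer some factual in-context queries by adding a task vector to the representation of the query. Bu et al. (2025) analyzed how gradient descent learns this mechanism when every answer token is already defined as a task vector plus a low-level vector. We prove that training creates this geometry.

We consider a residual softmax-attention model on bare symbols, with embeddings, values, attention and output dictionary trained jointly by cross-entropy. For any knowledge base that admits vector arithmetic in some dimension, gradient descent from almost every initialization finds task vectors of nearly optimal margin. At constant margin, the required dimension is logarithmic in the vocabulary size. For a table of one-to-one relations, every learned answer vector is close to an explicit weighted sum of its query vector and an orthogonal task vector. This yields Word2Vec analogies and correct answers to facts absent from training.

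Finally, we replace the model by an arbitrary network. Its optimal dictionary has asymptotically no additive part when trained on complete prompts. Once incomplete prompts are included, four fifths of its energy is additive.

## 1 Introduction

Given `Japan Tokyo France Paris China`, a language model infers a relation and applies it to the last word. In many cases the relation is carried by one **task vector**, which can be moved to another prompt (Hendel et al., 2023; Todd et al., 2024). For certain one-to-one relations, Merullo et al. (2024) found that this vector is simply added to the query, as in Word2Vec (Mikolov et al., 2013).

**The Assumed Geometry.** Bu et al. (2025) gave an optimization theory for this behavior. Following Park et al. (2024), they fix orthogonal task vectors $a_k$ and low-level vectors $b_k$, and define the answers to be $a_k\pm b_k$. Training then has to retrieve $a_k$. The arithmetic is therefore present in the data before training starts. They list the fixed dictionary as a limitation and suggest that representations and retrieval may develop together.

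> **Research Question 1.** If tokens are bare symbols and all vectors start at random, does training produce both task vectors and a dictionary on which they work?

**Why a Parallelogram?** Correct prediction only requires the right answer to have the largest logit. It does not require `Paris − Tokyo` to resemble `euro − yen`.

> **Research Question 2.** Which geometry does training select, and what forces it?

Our contributions are as follows.

1. We prove a global guarantee for joint training. Every approximate second-order stationary point nearly attains the best arithmetic margin available in any dimension (Theorem 3.2). No geometry is assumed.
2. We identify the learned geometry of one-to-one relations, token by token (Theorem 3.3). We also derive the superposition of senses in polysemous answers and generalization to unseen facts (Propositions 3.4 and 3.5).
3. We show that additive structure has a second source. For arbitrary networks, incomplete prompts force the dictionary's energy to split as $2/5$ query, $2/5$ task and $1/5$ remainder (Theorem 3.6).

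**Remark 1.1 (Scope).** Theorem 3.2 covers two attention heads. The first reads raw prompts with token-dependent scores. The second has arbitrary query-dependent scores and reads only tokens that identify the task. Our normalization also differs from that of Bu et al.: we bound the token vectors, whereas they normalize the attention output.

### 1.1 Related Work

**Task Vectors and Factual Recall.** Dong et al. (2025) find task vectors at critical points of linear transformers trained on regression. Wang et al. (2026) study function vectors in an idealized attention model. Nichani et al. (2025) analyze factual recall with fixed embeddings. Ravfogel et al. (2026) construct recall models with structured embeddings of logarithmic dimension, and show experimentally that training finds them. Here both the success of training and the resulting geometry are proved.

**Origins of Linear Structure.** Analogies and hierarchies have been derived from models of co-occurrence (Gittens et al., 2017; Korchinski et al., 2025; Nava & Wyart, 2026), as has the superposition of senses (Arora et al., 2018). Nava and Wyart leave the extension to transformer training open. Jiang et al. (2024) use a latent concept model, and Zhao et al. (2024) relate next-token prediction with free features to a margin problem. Uselis et al. (2026) deduce additive, orthogonal features from assumed compositional generalization. In our setting, generalization is a conclusion.

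**Optimization Landscapes.** The landscape theorems for neural collapse require more dimensions than classes (Zhu et al., 2021; Yaras et al., 2022). We allow exponentially more classes than dimensions. The random tangent direction in Lemma 4.1 is due to Mei et al. (2017), who used it for semidefinite programs with linear objectives. We adapt it to cross-entropy and combine it with an analysis of trainable attention.

## 2 Problem Design and Intuition

**Notation.** Norms are Euclidean, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. Constants in $O(\cdot)$ are absolute. For vectors, $O(s)$ denotes a vector of norm $O(s)$.

### 2.1 Symbolic Data Modeling

**Knowledge Base.** There is a finite set $\mathcal X$ of queries and a dictionary $[N]$, with $N\ge2$. Task $k\in[K]$ is an arbitrary map $f_k:\mathcal X_k\to[N]$ on a nonempty set $\mathcal X_k\subseteq\mathcal X$. A pair $(x,k)$ with $x\in\mathcal X_k$ is a *fact*. The knowledge base is *one-to-one* if distinct facts have distinct answers.

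**Arithmetic Margin.** Define

$$\gamma^\star=\max\ \min_{k,\ x\in\mathcal X_k,\ y'\ne f_k(x)}\langle u^\star_{f_k(x)}-u^\star_{y'},\ e^\star_x+a^\star_k\rangle. \tag{1}$$

The maximum is over vectors of norm at most one in any dimension. It is attained, since finitely many vectors are involved. Thus $\gamma^\star>0$ exactly when some embedding solves all tasks by vector arithmetic.

**Prompt Distribution.** A training example consists of a task $k$, a context $c=(t_1,\dots,t_L)$ over a finite vocabulary $\mathcal V$, a query $x\in\mathcal X_k$ and the label $y=f_k(x)$. The distribution is finitely supported, and $L$ may vary.

A *cue* for $k$ is a token that occurs in contexts of task $k$ and of no other task. In `What is the capital of`, the word `capital` is a cue. In word-label demonstrations from a one-to-one knowledge base, all labels are cues. The remaining tokens may be irrelevant or polysemous.

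### 2.2 Residual Attention Model

The trainable vectors are query embeddings $e_x$, value vectors $v_t$ and dictionary vectors $u_y$. There are $P=|\mathcal X|+|\mathcal V|+N$ of them, and we denote a generic one by $w_i$. Each $w_i\in\mathbb B$ consists of the first $d$ coordinates of a unit vector $\hat w_i\in\mathbb R^{d+1}$.

The model computes

$$o=\sum_{l=1}^L\operatorname{softmax}(s_1,\dots,s_L)_l\,v_{t_l},\qquad h=e_x+o,\qquad q(y')\propto e^{\beta\langle u_{y'},h\rangle}. \tag{2}$$

We write $\pi_t$ for the total attention on token $t$, so that $o=\sum_t\pi_tv_t$. The scores take one of two forms.

- **Head I (raw prompts).** Each token has a trainable gate $\phi_t\in\mathbb R$, and $s_l=-\phi_{t_l}^2$. By shift invariance, this expresses all token-dependent scores. The model is not told which tokens are cues.
- **Head II (query-dependent attention).** The softmax runs over cue positions. The scores depend arbitrarily on the whole prompt, including $x$. They are real-analytic in their own trainable parameters, which lie on a compact analytic manifold without boundary. Dot products of unit query and key vectors are an example.

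**Training Setups.** Let $\mathcal L=\mathbb E[-\log q(y)]$. The objective is $F=\mathcal L+\lambda\sum_t\phi_t^2$ for Head I and $F=\mathcal L$ for Head II. Gradient descent updates all parameters simultaneously, using geodesic steps with a constant step size. Gates are initialized in $[-1,1]$.

A point is *$\nu$-stationary* if the Riemannian gradient and Hessian satisfy $\|\operatorname{grad}F\|\le\nu$ and $\operatorname{Hess}F\succeq-\nu I$.

**Test Setup.** Fix $0<\varepsilon<\min(1,\gamma^\star)$. The *task vectors* for $k$ form the convex set

$$\mathcal A_k=\{a\in\mathbb B:\ \langle u_{f_k(x)}-u_{y'},e_x+a\rangle\ge\gamma^\star-\varepsilon\ \text{ for all }x\in\mathcal X_k,\ y'\ne f_k(x)\}.$$

If $o\in\mathcal A_k$, the prompt is answered correctly. The same vector can also be added to every other query of the task.

## 3 Theoretical Results

**Condition 3.1.** For a sufficiently large absolute constant $C$:

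1. Every fact has probability at least $p>0$. Cues occupy at least a fraction $\rho>0$ of every training context.
2. For Head I, the context and query are independent given the task. Two tasks whose contexts share a token disagree on some common query.
3. For Head II, let $t$ be any cue for $k$ and let $x\in\mathcal X_k$. With probability at least $p$, the query is $x$ and all cues in the context equal $t$. One-shot prompts provide such examples.
4. $\beta\ge C\log(N/p)/(\varepsilon\rho^2)$ and $d\ge C\beta/(\varepsilon\rho^2)$.
5. $0<\lambda\le(Pe^\beta)^{-C}$ and $0<\nu\le\lambda^4$.

The frequencies of facts enter only through $\log(1/p)$, so Zipf distributions are allowed.

**Theorem 3.2 (Emergence of Task Vectors).** *Under Condition 3.1, every $\nu$-stationary point has $\mathcal A_k\neq\emptyset$ for all $k$, and attention retrieves these vectors:*

- *For Head I, $o\in\mathcal A_k$ outside a set of training contexts of probability at most $\sqrt\lambda$. The same holds for any concatenation of non-exceptional contexts of task $k$.*
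- *For Head II, $o\in\mathcal A_k$ for every query and every context, of any length, that contains cues for $k$ and for no other task.*

*For all sufficiently small step sizes and almost every initialization, gradient descent converges, and its iterates are eventually $\nu$-stationary.*

*If negative-curvature steps are also allowed, a $\nu$-stationary point is reached from every initialization in $\operatorname{poly}(P,\beta,1/\nu)$ steps. For Head II, this last claim assumes that the first three derivatives of the scores are polynomially bounded.*

Suppose $\varepsilon$ and $\rho$ are fixed and $p\ge P^{-O(1)}$. We can then take $d=O(\log P)$, and the step count is polynomial in $P$.

Logarithmic dimension is necessary. A margin $\gamma$ separates the vectors of distinct answers by $\gamma/2$, so a volume comparison allows at most $(1+4/\gamma)^d$ answers.

We next identify the geometry. An *$n\times m$ table*, with $n,m\ge2$, consists of $n$ queries and $m$ tasks whose $nm$ pairs are facts with distinct answers. Write $u_{xk}=u_{f_k(x)}$, and set

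$$\gamma_{n,m}=\Big[(1-\tfrac1n)^2+(1-\tfrac1m)^2\Big]^{-1/2},\qquad A=(1-\tfrac1n)\gamma_{n,m},\qquad B=(1-\tfrac1m)\gamma_{n,m}.$$

Then $A^2+B^2=1$, and both coefficients tend to $1/\sqrt2$ for large tables.

**Theorem 3.3 (Emergence of the Concept Geometry).** *Consider a trained model as in Theorem 3.2 and any $n\times m$ table in the knowledge base. Put $\delta=\varepsilon+\max(\gamma_{n,m}-\gamma^\star,0)$. For every choice of $a_k\in\mathcal A_k$ and every entry of the table,*

$$u_{xk}=A\,e_x+B\,a_k+O(\delta^{1/8}),\qquad \langle e_x,a_k\rangle=O(\delta^{1/8}). \tag{3}$$

*The vectors $e_x$ and $a_k$ have norm $1-O(\sqrt\delta)$. The mean of $u_{xk}$ over the table's queries is $Ba_k+O(\delta^{1/4})$. For distinct queries and distinct tasks of the table,*

$$\langle e_x,e_{x'}\rangle\le-\tfrac1{n-1}+O(\delta^{1/8}),\qquad \langle a_k,a_{k'}\rangle\le-\tfrac1{m-1}+O(\delta^{1/8}).$$

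*If the table is the whole knowledge base, then $\delta=\varepsilon$. In any one-to-one knowledge base, $\delta\le\varepsilon+2/\min(n,m)$.*

Equation (3) gives the orthogonal decomposition into high-level and low-level vectors that Bu et al. assume. For $n=2$, even their antipodal pair $\pm b$ appears. The theorem also shows that the task vector is essentially unique: it is the rescaled mean of the task's answers.

Their model also represents a polysemous word as a sum over its senses. This too follows from training.

**Proposition 3.4 (Superposition of Senses).** *Suppose the knowledge base consists of $r$ tables with disjoint queries, disjoint tasks, side lengths at least $m$, and a common answer set. Let $(x_i,k_i)$ be the position in table $i$ of a uniformly random answer $y$.*

*Suppose that, for $i\ne j$, any real function of $x_i$ alone or of $k_i$ alone has correlation at most $\sigma$ with any real function of $x_j$ alone or of $k_j$ alone. Then a trained model as in Theorem 3.2 satisfies, for all choices $a_k\in\mathcal A_k$,*

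$$\mathbb E_y\Big\|u_y-\frac1{\sqrt{2r}}\sum_{i=1}^r(e_{x_i}+a_{k_i})\Big\|^2\le8r\Big(\varepsilon\sqrt{2r}+\frac1m+r\sigma\Big).$$

For example, $\sigma=0$ if the answers are the points of a plane over a finite field and the $2r$ indices are pairwise non-proportional linear forms.

**Proposition 3.5 (OOD Generalization).** *In Theorem 3.3, suppose $\delta$ is below a sufficiently small absolute constant.*

1. ***Analogies.** For all $x,x',k,k'$ in the table, the dictionary vector nearest to $u_{xk'}-u_{x'k'}+u_{x'k}$ is $u_{xk}$.*
2. ***Unseen facts.** Suppose a query $\tilde x$ has a training fact $(\tilde x,k)$ with the same answer as a table entry $(x,k)$. For every task $k'$ defined on $x$ and every $a\in\mathcal A_{k'}$, the state $e_{\tilde x}+a$ decodes to $f_{k'}(x)$.*

Thus the single fact `yen → Tokyo` lets the model apply to `yen` every task that it knows for `Japan`. Adding such facts does not change $\gamma^\star$, since one can take $e^\star_{\tilde x}=e^\star_x$. If each answer word of a table is given one such fact, then $2nm$ training facts yield all $nm^2$ word-to-word facts.

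The residual form (2) limits how query and task can interact. We now remove that limit and allow an **arbitrary network**, which assigns any $h\in\mathbb B$ to each prompt.

Take one $n\times m$ table, with $N=nm$. Besides complete prompts $(x,k)$, consider incomplete prompts $(x,*)$ and $(*,k)$. Their labels are uniform on the corresponding row or column. Let $\bar u$, $u_{x\bullet}$ and $u_{\bullet k}$ be the overall, row and column means of the dictionary, and write

$$u_{xk}=\bar u+b_x+\hat a_k+\xi_{xk},\qquad b_x=u_{x\bullet}-\bar u,\quad \hat a_k=u_{\bullet k}-\bar u.$$

Let $E_b,E_a,E_\xi$ be the mean squared norms of $b_x,\hat a_k,\xi_{xk}$.

**Theorem 3.6 (Arbitrary Networks).** *Let $0<\varepsilon\le1/4$, $\beta\ge C\log(N/p)/\varepsilon$ and $d\ge C\log N/\varepsilon^2$. Suppose each prompt used in training has probability at least $p$, and put $\delta=\varepsilon+1/\min(n,m)$. Every global minimizer of cross-entropy over dictionaries and hidden states in $\mathbb B$ satisfies*

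$$(E_b,E_a,E_\xi)=\begin{cases}(0,0,1)+O(\delta)&\text{when trained on all complete prompts,}\\[2pt] (\tfrac25,\tfrac25,\tfrac15)+O(\delta)&\text{when all incomplete prompts are added.}\end{cases}$$

The first case is a form of neural collapse (Papyan et al., 2020). The second shows that ambiguity in the data produces additive structure even when the architecture does not favor it.

## 4 Proof Idea

The proof has three parts.

- A random projection of a better geometry gives a direction of negative curvature, however large the dimension of that geometry is.
- Stationarity of the gates forces almost all contexts of a task to make the same predictions.
- The margin inequalities of a table add up to a Cauchy–Schwarz inequality that is nearly tight. Its near-equality case is (3).

**Main Challenges.** Since $d$ can be far smaller than $N$, there need not be an unused direction in which to perturb the embeddings. Also, the better geometry must be expressed through the current attention pattern, which may put weight on tokens shared by several tasks.

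### 4.1 Negative Curvature in Logarithmic Dimension

Let $W=\mathbb E[1-q(y)]$. Define a probability measure $\mu$ on examples paired with a wrong answer by

$$\mathbb E_\mu[\psi]=W^{-1}\,\mathbb E\sum_{y'\ne y}q(y')\psi(y').$$

Put $\Gamma_i=-\nabla_{w_i}\mathcal L$ and $\Lambda_i=\langle\Gamma_i,w_i\rangle$.

A *reference* is a family $(w_i^\star)$ in any Euclidean space. Its gap is $g^\star=\langle u^\star_y-u^\star_{y'},e^\star_x+o^\star\rangle$, where $o^\star=\sum_t\pi_tv_t^\star$ uses the current attention.

**Lemma 4.1.** *Under Condition 3.1, every $\nu$-stationary point satisfies*

$$\|\Gamma_i\|\le\Lambda_i+3\sqrt\nu,\qquad \sum_i\|\Gamma_i\|\le2W\log\frac NW+3P\sqrt\nu. \tag{4}$$

*For every reference whose vectors have norm at most $R$, it also satisfies*

$$2\beta W\Big(\mathbb E_\mu g^\star-\frac{40\beta R^2}d\Big)\le\sum_i(\|\Gamma_i\|+\nu)\|w_i^\star\|^2. \tag{5}$$

For $R=1$, these bounds give roughly $W\le Ne^{-\beta\mathbb E_\mu g^\star}$.

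### 4.2 Collapse of the Attention Output

For Head I, let $\ell_k(a)$ be the cross-entropy of the state $e_x+a$, averaged over $x$ given $k$. It is convex in $a$. Conditional independence gives $\mathcal L=\mathbb E\,\ell_k(o)$. Let $a_k$ minimize $\ell_k$ on $\mathbb B$, and put $\Delta=\ell_k(o)-\ell_k(a_k)\ge0$.

**Lemma 4.2.** *Under Condition 3.1, at every $\nu$-stationary point of Head I, the cues receive attention at least $\rho/2$ in every training context. Moreover, $\mathbb E\Delta\le5\lambda P/\rho$.*

Predictions then barely depend on the context within a task. It is therefore enough for a reference to produce the optimal task vector on average over contexts.

## 5 Conclusion, Limitations, and Future Work

In the models studied here, the geometry behind in-context vector arithmetic is a consequence of training. Gradient descent finds task vectors whenever the knowledge base admits them. On one-to-one tables it also produces the orthogonal additive dictionary.

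The training theorem treats one layer, single-token answers and separate vectors for each role of a word. It does not cover query-dependent attention over tokens shared between tasks. Its polynomial step bound uses negative curvature, and we prove no rate for plain gradient descent. Theorem 3.6 concerns global minimizers. Whether deep networks reach them remains open.

## References

- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Arora, Li, Liang, Ma, Risteski (2018). Linear algebraic structure of word senses, with applications to polysemy. *TACL*.
- Bu, Huang, Han, Nitanda, Zhang, Wong, Suzuki (2025). Provable in-context vector arithmetic via retrieving task concepts. *ICML*.
- Dong, Jiang, Zhu, Ning (2025). Understanding task vectors in in-context learning. arXiv:2506.09048.
- Gittens, Achlioptas, Mahoney (2017). Skip-gram − Zipf + uniform = vector additivity. *ACL*.
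- Hendel, Geva, Globerson (2023). In-context learning creates task vectors. *Findings of EMNLP*.
- Jiang, Rajendran, Ravikumar, Aragam, Veitch (2024). On the origins of linear representations in large language models. *ICML*.
- Korchinski, Karkada, Bahri, Wyart (2025). On the emergence of linear analogies in word embeddings.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Mei, Misiakiewicz, Montanari, Oliveira (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.
- Merullo, Eickhoff, Pavlick (2024). Language models implement simple Word2Vec-style vector arithmetic. *NAACL*.
- Mikolov, Chen, Corrado, Dean (2013). Efficient estimation of word representations in vector space. arXiv:1301.3781.
- Nava, Wyart (2026). Hierarchical concept geometry in language models emerges from word co-occurrence. arXiv:2605.23821.
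- Nichani, Lee, Bietti (2025). Understanding factual recall in transformers via associative memories. *ICLR*.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Park, Choe, Jiang, Veitch (2024). The geometry of categorical and hierarchical concepts in large language models. arXiv:2406.01506.
- Ravfogel, Yehudai, Bruna, Bietti (2026). Geometric factual recall in transformers. arXiv:2605.12426.
- Todd et al. (2024). Function vectors in large language models. *ICLR*.
- Uselis, Dittadi, Oh (2026). Compositional generalization requires linear, orthogonal representations in vision embedding models. *ICML*.
- Wang, Wang, Bakalova, Hahn (2026). How few-shot examples add up. arXiv:2605.16591.
- Yaras, Wang, Zhu, Balzano, Qu (2022). Neural collapse with normalized features. *NeurIPS*.
- Zhao, Behnia, Vakilian, Thrampoulidis (2024). Implicit geometry of next-token prediction. *COLM*.
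- Zhu et al. (2021). A geometric analysis of neural collapse with unconstrained features. *NeurIPS*.

## Appendix A. Preliminary Lemmas

Put $M=Pe^\beta$. Under Condition 3.1, each of $N,\beta,1/p,1/\varepsilon,1/\rho$ is at most $M$. Logits lie in $[-2\beta,2\beta]$, so every softmax probability, and hence $W$, is at least $e^{-4\beta}/N\ge M^{-5}$.

Call a quantity *negligible*, written $\mathrm{negl}$, if its size is at most $M^{C_0}\lambda^{1/4}$ for an absolute constant $C_0$ independent of $C$. Multiplication by a fixed power of $M$ preserves negligibility, as does division by $W$. We choose $C$ last, so that each negligible quantity is smaller than the inverse power of $M$ with which it is compared.

### A.1 Proof of Lemma 4.1

Let $\tau_i$ be the last coordinate of $\hat w_i$. The gradient condition gives

$$\|\Gamma_i-\Lambda_iw_i\|\le\nu,\qquad |\Lambda_i\tau_i|\le\nu.$$

For tangent vectors $\hat\zeta_i$ whose first $d$ coordinates are $\zeta_i$, the Hessian condition gives

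$$\nabla^2\mathcal L[\zeta,\zeta]+\sum_i(\Lambda_i+\nu)\|\hat\zeta_i\|^2\ge0. \tag{6}$$

**Proof of (4).** Suppose $\Lambda_i<-\sqrt\nu$. Then $\tau_i^2\le\nu$. Perturb only vector $i$, with $\hat\zeta_i=(0,\dots,0,1)-\tau_i\hat w_i$. This has squared norm $1-\tau_i^2$, and $\zeta_i=-\tau_iw_i$.

The logits are affine and $2\beta$-Lipschitz in $w_i$. The left side of (6) is therefore at most $4\beta^2\nu+(\nu-\sqrt\nu)(1-\nu)<0$, a contradiction. Hence $\Lambda_i\ge-\sqrt\nu$, and $\|\Gamma_i\|\le|\Lambda_i|+\nu\le\Lambda_i+3\sqrt\nu$.

With attention fixed, the logits are homogeneous of degree two in $(w_i)$. Euler's identity and Jensen's inequality give

$$\sum_i\Lambda_i=2W\,\mathbb E_\mu\log\frac{q(y)}{q(y')}\le2W\log\mathbb E_\mu\frac1{q(y')}=2W\log\frac{N-1}W.$$

This proves (4).

**Proof of (5).** Let $Z$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries. Let $\hat\zeta_i$ be the tangent projection of $(Zw_i^\star,0)$. Then $\zeta_i=\Pi_iZw_i^\star$ with $\Pi_i=I-w_iw_i^\top$, and $\mathbb E_Z\|\hat\zeta_i\|^2\le\|w_i^\star\|^2$.

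We have $\mathbb E_Z\langle\zeta_i,\zeta_j\rangle=\langle w_i^\star,w_j^\star\rangle\operatorname{tr}(\Pi_i\Pi_j)/d$ and $d-2\le\operatorname{tr}(\Pi_i\Pi_j)\le d$. Thus, for every fixed $b$,

$$\big|\mathbb E_Z\langle\zeta_i,\zeta_j\rangle-\langle w_i^\star,w_j^\star\rangle\big|\le\frac{2R^2}d,\qquad \mathbb E_Z\langle\zeta_i,b\rangle^2\le\frac{R^2\|b\|^2}d. \tag{7}$$

Put $\zeta_h=\zeta_x+\sum_t\pi_t\zeta_t$. Along the straight line in direction $\zeta$, the logit $z_j$ has derivatives

$$\dot z_j=\beta\big(\langle\zeta_j,h\rangle+\langle u_j,\zeta_h\rangle\big),\qquad \ddot z_j=2\beta\langle\zeta_j,\zeta_h\rangle.$$

By (7), $\|h\|\le2$ and the triangle inequality in $L^2$,

$$\mathbb E_Z(\dot z_{y'}-\dot z_y)^2\le\frac{64\beta^2R^2}d,\qquad \mathbb E_Z(\ddot z_y-\ddot z_{y'})\ge2\beta\Big(g^\star-\frac{8R^2}d\Big).$$

The second derivative of the loss on one example is

$$\operatorname{Var}_q(\dot z)-\sum_{y'}q(y')(\ddot z_y-\ddot z_{y'})\le\sum_{y'\ne y}q(y')\big[(\dot z_{y'}-\dot z_y)^2-(\ddot z_y-\ddot z_{y'})\big].$$

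Since $\beta\ge1$, we obtain $\mathbb E_Z\nabla^2\mathcal L[\zeta,\zeta]\le-2\beta W(\mathbb E_\mu g^\star-40\beta R^2/d)$. Taking expectations in (6) and using $\Lambda_i\le\|\Gamma_i\|$ proves (5). ∎

### A.2 Proof of Lemma 4.2

Let $\kappa_t=-\phi_t^2$ and $D_t=\partial\mathcal L/\partial\kappa_t$. Direct differentiation gives

$$D_t=\mathbb E[\pi_t\langle\nabla\ell_k(o),v_t-o\rangle],\qquad \Gamma_t=-\mathbb E[\pi_t\nabla\ell_k(o)],\qquad \sum_tD_t=0.$$

It also gives

$$\partial_{\phi_t}F=2\phi_t(\lambda-D_t),\qquad \partial^2_{\phi_t}F=2(\lambda-D_t)+4\phi_t^2\,\partial^2_{\kappa_t}\mathcal L.$$

The first two derivatives of $o$ in $\kappa_t$ have norm at most $2$. Since $\|\nabla\ell_k\|\le2\beta$ and $\|\nabla^2\ell_k\|\le\beta^2$, we have $|\partial^2_{\kappa_t}\mathcal L|\le8\beta^2$.

If $D_t>2\lambda$, the gradient condition forces $|\phi_t|\le\lambda^3/2$. Then $\partial^2_{\phi_t}F\le-2\lambda+8\beta^2\lambda^6<-\nu$, which is impossible. So $D_t\le2\lambda$ for every token.

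Now let $t$ be a cue for $k$. By (4), $\langle\Gamma_t,v_t\rangle\ge\langle\Gamma_t,a_k\rangle-3\sqrt\nu$. Only task $k$ contributes to $D_t$, so convexity gives

$$D_t\le\mathbb E[\pi_t\langle\nabla\ell_k(o),a_k-o\rangle]+3\sqrt\nu\le-\mathbb E[\pi_t\Delta]+\lambda/2. \tag{8}$$

In particular $\lambda-D_t\ge\lambda/2$, which forces $|\phi_t|\le\lambda^3$. Cue positions thus have unnormalized weight at least $1/2$, while all positions have weight at most $1$. This proves the first claim.

Summing (8) over cues and using $\sum_tD_t=0$ gives

$$\frac\rho2\,\mathbb E\Delta\le\sum_{t\text{ not a cue}}D_t+\frac{\lambda P}2\le\frac{5\lambda P}2.\qquad∎$$

## Appendix B. Training: Proof of Theorem 3.2

Fix optimal vectors $u^\star,e^\star,a^\star$ in (1). Every reference below uses these $u^\star$ and $e^\star$ and has $R\le4/\rho$. Condition 3.1 then gives $40\beta R^2/d\le\varepsilon/4$.

For both heads we will prove

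$$W\le Ne^{-\beta(\gamma^\star-\varepsilon/3)}. \tag{9}$$

Given (9), we have $2W/p\le1/2$. Any prediction that puts mass at most $2W/p$ on wrong answers therefore has margin at least

$$\frac1\beta\log\frac p{4W}\ge\gamma^\star-\frac\varepsilon3-\frac{\log(4N/p)}\beta\ge\gamma^\star-\frac\varepsilon2. \tag{10}$$

### B.1 Head II

Set $v_t^\star=a_k^\star$ for every cue $t$ for $k$, and set the other values to zero. Then $R=1$ and $g^\star\ge\gamma^\star$, whatever the attention pattern. Lemma 4.1 gives (9).

For each such $t$ and each $x\in\mathcal X_k$, the state $e_x+v_t$ occurs with probability at least $p$. Its mass on wrong answers is thus at most $W/p$, and (10) gives $v_t\in\mathcal A_k$. Convexity of $\mathcal A_k$ finishes this case.

### B.2 Head I

**Step 1: Only the average reference output matters.** Let $G_k=\nabla\ell_k(a_k)$, and let $\bar q$ be the prediction at $e_x+a_k$. The Bregman identity for log-sum-exp reads

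$$\Delta=\langle G_k,o-a_k\rangle+\mathbb E_{x|k}\operatorname{KL}(\bar q\,\|\,q). \tag{11}$$

Both terms are nonnegative, the first by optimality of $a_k$. By Lemma 4.2 and Pinsker's inequality, $\mathbb E\|q-\bar q\|_1$ is negligible. Hence $\bar W:=\mathbb E[1-\bar q(y)]=W+\mathrm{negl}\le2W$.

Suppose a reference satisfies

$$\mathbb E_k\big\|\mathbb E[o^\star\mid k]-a_k^\star\big\|=\mathrm{negl}. \tag{12}$$

In $W\mathbb E_\mu g^\star$ we may replace $q$ by $\bar q$ at negligible cost. The distribution $\bar q$ does not depend on the context, and the context is independent of $x$ given $k$. So we may next replace $o^\star$ by $\mathbb E[o^\star\mid k]$. By (12) and (1), the result is at least $\gamma^\star\bar W-\mathrm{negl}$. Thus (12) implies

$$\mathbb E_\mu g^\star\ge\gamma^\star-\mathrm{negl}. \tag{13}$$

**Step 2: Tasks that share a token have separated minimizers.** Let $\omega_k\ge\rho/2$ be the expected attention on cues, given $k$. Set $v_t^\star=a_k^\star/\omega_k$ for cues for $k$, and $v_t^\star=0$ for all other tokens. Then (12) holds with zero error, and we can take $R=2/\rho$.

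Since $\gamma^\star>\varepsilon$, Lemma 4.1 and (13) give $\log(N/W)\ge\beta\varepsilon\rho^2/8$. Hence $W\le p/10$, and $\bar q(y)\ge4/5$ on every fact.

Suppose the contexts of $k\ne k'$ share a token. These tasks give different answers $y,y'$ to some query. The logit difference between $y$ and $y'$ is at least $\log4$ at $a_k$ and at most $-\log4$ at $a_{k'}$. Since $\|u_y-u_{y'}\|\le2$,

$$\|a_k-a_{k'}\|>1/\beta. \tag{14}$$

**Step 3: A reference that recovers the full margin.** Call $k$ *tight* if $\|G_k\|>\sqrt\lambda$, and *slack* otherwise. For a tight task, optimality gives $a_k=-G_k/\|G_k\|$. By (11),

$$\Delta\ge\|G_k\|\sum_t\pi_t(1-\langle a_k,v_t\rangle)\ge\frac{\sqrt\lambda}2\sum_t\pi_t\|v_t-a_k\|^2.$$

Let $\mathcal T_k$ be the set of tokens that occur with task $k$ and satisfy $\|v_t-a_k\|\le1/(2\beta)$. These sets are disjoint by (14). The last display gives

$$\mathbb E\Big[\mathbf 1\{k\text{ tight}\}\sum_{t\notin\mathcal T_k}\pi_t\Big]\le\frac{8\beta^2\,\mathbb E\Delta}{\sqrt\lambda}=\mathrm{negl}. \tag{15}$$

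Define a new reference. For tight $k$ and $t\in\mathcal T_k$, set $v_t^\star=a_k^\star$. Set the remaining values to zero, except on cues for slack tasks. For a cue $t$ for a slack task $k$, set

$$v_t^\star=\frac1{\omega_k}\Big(a_k^\star-\mathbb E\Big[\sum_{t'\text{ not a cue}}\pi_{t'}v^\star_{t'}\ \Big|\ k\Big]\Big).$$

These vectors have norm at most $4/\rho$. Slack tasks satisfy $\mathbb E[o^\star\mid k]=a_k^\star$ exactly, and (15) controls the tight tasks. Hence (12) holds.

Only cues for slack tasks can have $\|v_t^\star\|>1$. For such a cue,

$$\|\Gamma_t\|\le\sqrt\lambda+\beta\,\mathbb E\|q-\bar q\|_1=\mathrm{negl}.$$

By (4), the right side of (5) is therefore at most $2W\log(N/W)+\mathrm{negl}$. Together with (13), this proves (9).

**Step 4: Individual contexts.** On every fact, $1-\bar q(y)\le2W/p$. By (10), $a_k$ has margin at least $\gamma^\star-\varepsilon/2$, so $a_k\in\mathcal A_k$.

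By Markov's inequality, $\Delta\le5\sqrt\lambda P/\rho$ outside a set of contexts of probability at most $\sqrt\lambda$. For each remaining context and every $x\in\mathcal X_k$, (11) gives $\operatorname{KL}(\bar q\|q)\le\Delta/p$. So $\|q-\bar q\|_1$ is negligible.

All probabilities are at least $M^{-5}$, so the log-probabilities and the margins also differ negligibly. Hence $o\in\mathcal A_k$. On a concatenation of contexts, the output is a convex combination of the separate outputs, and it remains in $\mathcal A_k$.

### B.3 Reaching a Stationary Point

We use two published results.

- A bounded sequence converges if, for a real-analytic $F$ and some $c>0$, it satisfies $F(\theta_j)-F(\theta_{j+1})\ge c\|\operatorname{grad}F(\theta_j)\|\,\|\theta_{j+1}-\theta_j\|$ and moves only when $F$ decreases (Absil et al., 2005). The argument is local and applies in analytic charts.
- For a $C^1$ self-map of a manifold with everywhere invertible differential, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

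Our objective is analytic and has compact sublevel sets. At initialization, $F<F_0:=4\beta+\log N+2$. For a small step size $\eta$, the update preserves $\{F<F_0\}$, has invertible differential there, and decreases $F$ by at least $\eta\|\operatorname{grad}F\|^2/2$.

The iterates therefore converge to a critical point. At such a point the differential of the update is $I-\eta\operatorname{Hess}F$. For almost every initialization, the limit thus has positive semidefinite Hessian. By continuity, the iterates are eventually $\nu$-stationary.

For the step bound, note that $\|\phi\|^2\le F_0/\lambda$ on the sublevel set. Along unit-speed geodesics of length at most one starting there, the first three derivatives of $F$ are bounded by some $H=\operatorname{poly}(P,\beta,1/\nu)\ge1$.

If the gradient has norm above $\nu$, a gradient step of length $\nu/H$ decreases $F$ by at least $\nu^2/(2H)$. If the Hessian has an eigenvalue below $-\nu$, take a step of that length along its eigenvector, with the sign that makes the linear term nonpositive. This decreases $F$ by at least $\nu^3/(3H^2)$. Since $F\ge0$, at most $3H^2F_0/\nu^3$ steps occur. ∎

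## Appendix C. The Learned Geometry

### C.1 Proof of Theorem 3.3

We may assume $\delta$ is small, since otherwise the estimates are trivial. Expectations in this proof are uniform over the table. Write $\bar e,\bar a,\bar u$ for the means, and $u_{x\bullet},u_{\bullet k}$ for the row and column means. Note that $A,B\ge1/\sqrt5$. For distinct entries,

$$\langle u_{xk}-u_{x'k'},e_x+a_k\rangle\ge\gamma_{n,m}-\delta. \tag{16}$$

These inequalities are symmetric under exchanging queries with tasks and $A$ with $B$.

**Step 1: The whole table.** Averaging (16) over $x'$ with $k'=k$, where $x'=x$ contributes zero, gives

$$\langle u_{xk}-u_{\bullet k},e_x+a_k\rangle\ge A-\delta. \tag{17}$$

Averaging over $x$, and arguing symmetrically, we get for every $k$ and every $x$

$$S_k:=\mathbb E_x\langle u_{xk},e_x-\bar e\rangle\ge A-\delta,\qquad T_x:=\mathbb E_k\langle u_{xk},a_k-\bar a\rangle\ge B-\delta.$$

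Let $\tilde z_{xk}=A(e_x-\bar e)+B(a_k-\bar a)$. Then

$$\mathbb E\langle u,\tilde z\rangle=A\,\mathbb ES_k+B\,\mathbb ET_x\ge1-2\delta,\qquad \mathbb E\|\tilde z\|^2\le1-A^2\|\bar e\|^2-B^2\|\bar a\|^2.$$

It follows that

$$\mathbb E\|u-\tilde z\|^2+A^2\|\bar e\|^2+B^2\|\bar a\|^2\le4\delta.$$

Since $\mathbb E\tilde z=0$, each of $\bar e,\bar a,\bar u$ is $O(\sqrt\delta)$. Also $\mathbb E\langle u,\tilde z\rangle\le1$, so $\mathbb ES_k=A+O(\delta)$ and $\mathbb ET_x=B+O(\delta)$.

**Step 2: Each row and column.** Adding two instances of (16) gives, for $k'\ne k$,

$$\langle u_{xk}-u_{xk'},a_k-a_{k'}\rangle\ge2(\gamma_{n,m}-\delta).$$

Fix $k$ and average over $x$ and $k'$:

$$\langle u_{\bullet k}-\bar u,a_k\rangle-\langle u_{\bullet k},\bar a\rangle+\mathbb ET_x+\langle\bar u,\bar a\rangle\ge2B-2\delta.$$

By Step 1, $\langle u_{\bullet k},a_k\rangle\ge B-O(\sqrt\delta)$.

Since $S_k=\mathbb E_x\langle u_{xk}-u_{\bullet k},e_x\rangle$, Cauchy–Schwarz gives

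$$S_k^2+\|u_{\bullet k}\|^2\le\mathbb E_x\|u_{xk}\|^2\le A^2+B^2.$$

Both lower bounds must therefore be nearly tight. We obtain

$$S_k=A+O(\sqrt\delta),\qquad \|u_{\bullet k}\|=B+O(\sqrt\delta),\qquad \|a_k\|=1-O(\sqrt\delta).$$

Expanding the square gives $u_{\bullet k}=Ba_k+O(\delta^{1/4})$. The symmetric statements hold for every row.

**Step 3: Each entry.** By symmetry, assume $A\ge B$. Fix $(x,k)$ and abbreviate $u=u_{xk}$, $e=e_x$, $a=a_k$ and $\chi=\langle e,a\rangle$.

Average (16) over correct entries $(x',k)$, keeping $u$ as the competitor:

$$S_k+\langle u_{\bullet k},\bar e+a\rangle-\langle u,\bar e+a\rangle\ge A-\delta.$$

By Steps 1 and 2, $\langle u,a\rangle\le B+O(\sqrt\delta)$. By (17) and Step 2, $\langle u,e+a\rangle\ge A+B+B\chi-O(\delta^{1/4})$. For $z=Ae+Ba$, these bounds give

$$\langle u,z\rangle=A\langle u,e+a\rangle-(A-B)\langle u,a\rangle\ge1+AB\chi-O(\delta^{1/4}).$$

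Since $\|z\|^2=1+2AB\chi+O(\sqrt\delta)$, we conclude that

$$\|u-z\|^2\le\|u\|^2-1+O(\delta^{1/4}).$$

Thus $u=z+O(\delta^{1/8})$ and $\|u\|=1-O(\delta^{1/4})$. Consequently $\|z\|^2=1+O(\delta^{1/8})$, so $\chi=O(\delta^{1/8})$. This proves (3).

Substituting (3) into (16) with $k'=k$ gives

$$A(1-\langle e_x,e_{x'}\rangle)\ge\gamma_{n,m}-O(\delta^{1/8}).$$

As $\gamma_{n,m}/A=n/(n-1)$, this is the stated bound for queries. The bound for tasks is symmetric.

**Step 4: The value of $\delta$.** If the table is the whole knowledge base, take $(e_x^\star)$ and $(a_k^\star)$ to be regular unit simplices in orthogonal subspaces. Set $u^\star_{xk}=Ae_x^\star+Ba_k^\star$, and give unused dictionary tokens the zero vector. The margin is $\gamma_{n,m}$, so $\delta=\varepsilon$.

For any one-to-one knowledge base, take all $e_x^\star,a_k^\star$ orthonormal and $u^\star_{f_k(x)}=(e_x^\star+a_k^\star)/\sqrt2$. This gives $\gamma^\star\ge1/\sqrt2\ge\gamma_{n,m}-2/\min(n,m)$. ∎

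### C.2 Proof of Proposition 3.4

Take $e^\star,a^\star$ orthonormal and $u_y^\star=(2r)^{-1/2}\sum_i(e^\star_{x_i}+a^\star_{k_i})$. A correct answer matches both indices of a fact, and a wrong answer matches at most one. Hence $\gamma^\star\ge1/\sqrt{2r}$.

Put $\delta=\varepsilon\sqrt{2r}+1/m$. Let $z_y$ be the normalized sum in the statement, and let $\tilde z_y=z_y-\mathbb Ez_y$. Let $Q$ be the sum of the squared norms of the $2r$ means $\mathbb Ee_{x_i}$ and $\mathbb Ea_{k_i}$.

Apply the averaging that defines $S_k$ and $T_x$ in each table. It shows that each of the $2r$ centered vectors has expected inner product at least $(1-\delta)/\sqrt{2r}$ with $u_y$. Thus $\mathbb E\langle u_y,\tilde z_y\rangle\ge1-\delta$.

The two centered vectors of one table are independent. Centered vectors from different tables have expected inner product at most $\sigma$, by the hypothesis in each coordinate and Cauchy–Schwarz. Therefore $\mathbb E\|\tilde z_y\|^2\le1-Q/(2r)+2r\sigma$, and

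$$\mathbb E\|u_y-\tilde z_y\|^2+\frac Q{2r}\le2\delta+2r\sigma.$$

Finally, $\|z_y-\tilde z_y\|^2\le Q$. Hence $\mathbb E\|u_y-z_y\|^2\le2\,\mathbb E\|u_y-\tilde z_y\|^2+2Q\le8r(\delta+r\sigma)$. ∎

### C.3 Proof of Proposition 3.5

Every task vector has margin at least $\gamma_{n,m}-\delta\ge1/2$. Since hidden states have norm at most $2$, every other dictionary vector is at distance at least $1/4$ from $u_{xk}$. By (3), the analogy vector equals $u_{xk}+O(\delta^{1/8})$. This proves part 1.

For part 2, average the margin inequalities of $(\tilde x,k)$ over the answers in column $k$:

$$\langle u_{xk}-u_{\bullet k},e_{\tilde x}+a_k\rangle\ge A-\delta.$$

By Theorem 3.3, $u_{xk}-u_{\bullet k}=Ae_x+O(\delta^{1/8})$ and $\langle e_x,a_k\rangle=O(\delta^{1/8})$. So $\langle e_x,e_{\tilde x}\rangle\ge1-O(\delta^{1/8})$, which gives $e_{\tilde x}=e_x+O(\delta^{1/16})$. Replacing $e_x$ by $e_{\tilde x}$ changes each margin by $O(\delta^{1/16})$, and all margins stay positive. ∎

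## Appendix D. Arbitrary Networks: Proof of Theorem 3.6

Let $\gamma=1$ in the first case and $\gamma=\sqrt{2/5}$ in the second. Call an answer *valid* for a prompt if it has positive label probability.

**Step 1: A configuration with small loss.** In three orthogonal subspaces of $\mathbb R^d$, choose families of unit vectors $(b'_x)$, $(a'_k)$ and $(\xi'_{xk})$. Require distinct members of each family to have inner product at most $\varepsilon$ in absolute value. Random sign vectors achieve this, by Hoeffding's inequality and a union bound.

In the first case, take $u_{xk}=h_{xk}=\xi'_{xk}$. In the second, take $h_{x*}=b'_x$, $h_{*k}=a'_k$ and

$$u_{xk}=\sqrt{\tfrac25}\,(b'_x+a'_k)+\sqrt{\tfrac15}\,\xi'_{xk},\qquad h_{xk}=\tfrac12(b'_x+a'_k)+\tfrac1{\sqrt2}\,\xi'_{xk}.$$

On every prompt, the valid answers have equal logits. Their margin over every invalid answer is at least $\gamma(1-\varepsilon)\ge\gamma-\varepsilon$. The loss therefore exceeds the conditional entropy of the labels by at most $Ne^{-\beta(\gamma-\varepsilon)}$.

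**Step 2: Minimizers have large margin.** At a global minimizer, the divergence from the label distribution to $q$ is, on every prompt, at most

$$\kappa:=(N/p)\,e^{-\beta(\gamma-\varepsilon)}\le1/(8N^2).$$

Pinsker's inequality gives $q(y)\ge1/(2N)$ for valid $y$. The total mass on invalid answers is at most $-\log q(\text{valid})\le\kappa$. Every valid answer thus beats every invalid answer with margin at least

$$\frac1\beta\log\frac1{2N\kappa}\ge\gamma-2\varepsilon.$$

**Step 3: The margins determine the energies.** The four components of the dictionary are orthogonal in $L^2$ of the table, so

$$E_b+E_a+E_\xi\le1. \tag{18}$$

For a complete prompt, average the margin inequalities over its row and its column, with equal weights. Since $u_{xk}-\frac12(u_{x\bullet}+u_{\bullet k})=\frac12(b_x+\hat a_k)+\xi_{xk}$, this vector has norm at least $\gamma-O(\delta)$. Squaring and averaging gives

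$$\tfrac14(E_b+E_a)+E_\xi\ge\gamma^2-O(\delta). \tag{19}$$

For $\gamma=1$, (18) and (19) prove the first case.

In the second case, average the margin inequalities of the prompt $(x,*)$ over its valid and invalid answers. This gives $\langle b_x,h_{x*}\rangle\ge(1-1/n)(\gamma-2\varepsilon)$. Arguing likewise for $(*,k)$, we obtain

$$E_b\ge\tfrac25-O(\delta),\qquad E_a\ge\tfrac25-O(\delta). \tag{20}$$

Add (19) to $3/4$ times each inequality in (20). The left side is $E_b+E_a+E_\xi$, and the right side is $1-O(\delta)$. By (18), all three inequalities are tight up to $O(\delta)$. Hence $E_b$ and $E_a$ equal $2/5+O(\delta)$, and $E_\xi=1/5+O(\delta)$. ∎
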